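\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tJ}{\widetilde J}
\allowdisplaybreaks

\title{Limited-Memory Acceleration of EM and MM Algorithms\\ to the Local Conjugate Gradient Rate via Random Test Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

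\begin{document}
\maketitle

\begin{abstract}
Near a nondegenerate minimizer, a majorization-minimization (MM) algorithm is a preconditioned gradient method. The conjugate gradient method accelerates it optimally with a few stored vectors, but needs an inner product that the algorithm map does not supply. We show that a Gaussian test vector can replace this inner product. The resulting accelerator stores ten vectors, never uses the objective, and needs no spectral information. For an affine map, its error after $2k+1$ evaluations is at most the square of the optimal $k$-step conjugate gradient bound, up to a factor polynomial in $k$, the condition number of the surrogate, and the inverse failure probability. For a nonlinear map with Lipschitz Jacobian, we prove a local complexity bound that is free of the dimension. Its leading constant can be made arbitrarily close to the best possible for methods that combine MM steps with unlimited memory. When the total fraction of missing information is bounded, local convergence is superlinear uniformly in the dimension. The nonlinear results use directional derivatives of the map, or difference quotients with very small increments, and all results assume exact arithmetic. The analysis also gives a priori convergence bounds for the CGS and BiCG methods with a random shadow vector on every nonsingular diagonalizable real matrix.
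\end{abstract}

\section{Introduction}

Many statistical estimates are computed by repeatedly minimizing a simple upper bound on a difficult objective $f:\R^p\to\R$. This is the majorization-minimization (MM) principle \citep{lange2016}, and its best-known instance is the EM algorithm \citep{dlr1977}. It produces an algorithm map $F$ whose iterates $\bx_{k+1}=F(\bx_k)$ decrease $f$ reliably but often slowly.

\citet{jj1997} divide the remedies into \textit{hybrid} accelerators, which use $f$ or its derivatives, and \textit{pure} accelerators, which use only $F$. For hybrid accelerators the local picture is well understood. The conjugate gradient (CG) method with the MM step as preconditioner \citep{jj1993} stores a few vectors, and on quadratic problems it adapts optimally to the whole spectrum of the rate matrix. Pure accelerators are easier to apply, but their theory forces a choice. Those with comparable guarantees store a dense matrix or a growing history. Those with small memory either lack such guarantees or exploit only the spectral gap. \citet{ax2022} set out to obtain a pure accelerator that has both small memory and classical guarantees, including superlinear convergence. They analyze a dense Broyden-type method, BQN, and leave its limited-memory variant L-BQN without theory.

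This paper shows that their goal can be met, by a different recurrence. The obstacle is that the Jacobian of $F$ is self-adjoint in an inner product that a pure accelerator does not know. We do not try to learn it. We test residuals against a Gaussian vector and use the conjugate gradient squared (CGS) recurrence of \citet{sonneveld1989}, whose first step is a SQUAREM step. The recurrence is classical. Our contribution is to prove that with this choice it is nearly optimal, with high probability and in exact arithmetic.

There are three results. First, for affine maps, $k$ steps are as accurate as $k$ SQUAREM steps with the best steplengths in hindsight, up to one polynomial factor that does not involve the dimension (Theorem~\ref{th:affine}). If any method that combines MM steps guarantees relative error $\eps$ in $N$ evaluations, ours reaches $\eps^2$, up to such a factor, in $2N+1$. Second, a bound of the same kind survives small perturbations of the Jacobian, even those that destroy diagonalizability (Theorem~\ref{th:robust}). Third, near a nondegenerate fixed point of a smooth nonlinear MM map, the number of calls to the map is governed by the CG rate of its spectrum (Theorem~\ref{th:main}). If the trace of the rate matrix is bounded, this number is $O(\log(1/\eps)/\log\log(1/\eps))$ uniformly in $p$, for fixed conditioning and smoothness (Corollary~\ref{cor:super}).

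Section~\ref{sec:background} gives background and reviews earlier work. Section~\ref{sec:method} derives the method and states its guarantees. Section~\ref{sec:examples} applies them to several classes of problems. Proofs are in the Appendix.

\section{Background: MM Maps and Polynomial Acceleration}\label{sec:background}

An MM algorithm uses a surrogate with $g(\bx\mid\by)\ge f(\bx)$ and $g(\by\mid\by)=f(\by)$, and sets $F(\by)=\operatorname{argmin}_{\bx}g(\bx\mid\by)$. Write $G(\bx)=F(\bx)-\bx$ for the MM residual. Suppose that $f$ and $g$ are smooth and that $\bx^\ast$ is a fixed point of $F$ and a nondegenerate interior minimizer of $f$. Then \citep{lange2016}
\begin{equation}\label{eq:rate}
J_\ast:=I-dF(\bx^\ast)=B^{-1}A,\qquad 0\prec A\preceq B,
\end{equation}
where $A$ and $B$ are the Hessians of $f$ and $g(\cdot\mid\bx^\ast)$ at $\bx^\ast$. For EM, the eigenvalues of $dF(\bx^\ast)$ are the fractions of missing information.

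Let $\|\cdot\|$ be the Euclidean norm and $\chi$ the condition number of $B$. The matrix $J_\ast$ is self-adjoint for the inner product with norm $\|\bv\|_B=(\bv^TB\bv/\lambda_{\min}(B))^{1/2}$, and $\|\bv\|\le\|\bv\|_B\le\sqrt\chi\,\|\bv\|$. The same symbols denote the induced operator norms.

Let $\mathcal P_k$ be the set of real polynomials $P$ of degree at most $k$ with $P(0)=1$. For a compact set $\Sigma\subset\mathbb C$ put
\[
E_k(\Sigma)=\min_{P\in\mathcal P_k}\max_{z\in\Sigma}|P(z)|.
\]
On the spectrum $\sigma(J_\ast)$ this is the classical CG bound, and it is the right benchmark. Call an accelerator a \textit{span method} if every point that it queries or returns lies in $\bx_0$ plus the span of the residuals already evaluated. Its memory is unlimited, and its coefficients may depend on anything, including $f$ and $B$. Preconditioned CG, SQUAREM, Anderson acceleration, and Broyden-type methods started from a multiple of $I$ are span methods. If $F$ is affine, the error of a span method after $N$ evaluations is $P(J_\ast)(\bx_0-\bx^\ast)$ for some $P\in\mathcal P_N$. Moreover,
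\begin{equation}\label{eq:lower}
\max_{\|\be\|_B=1}\ \min_{P\in\mathcal P_N}\|P(J_\ast)\be\|_B=E_N(\sigma(J_\ast)).
\end{equation}
This result of \citet{greenbaum1979} is the minimax theorem applied to $\sum_i\pi_iP(\lambda_i)^2$, where $\pi$ ranges over probability vectors on the eigenvalues $\lambda_i$.

\subsection{Existing Pure Accelerators}

SQUAREM \citep{vr2008}, the quasi-Newton method of \citet{zal2011}, and L-BQN use little memory, and no bound in terms of $E_k$ is known for them. For BQN, \citet{ax2022} prove local linear convergence from an accurate initial inverse Jacobian. Their superlinear rate assumes $\|\bx_{k+1}-F(\bx_k)\|=o(\|\bx_k-\bx^\ast\|)$. Together with its conclusion, this forces $\|F(\bx_k)-\bx^\ast\|=o(\|\bx_k-\bx^\ast\|)$, so it applies to no nonterminating run when $dF(\bx^\ast)$ is nonsingular.

With large memory more is known. Broyden's methods have explicit superlinear rates \citep{lyz2021}. Untruncated Anderson acceleration is essentially GMRES on affine maps \citep{walkerni2011}, and regularized extrapolation has Chebyshev-type bounds \citep{scieur2016}. Both store a vector per step. Sketched GMRES \citep{nt2024} forms a matrix with order $k^2$ entries in $k$ steps. With a fixed window, Anderson acceleration is locally no slower than the plain iteration if its coefficients stay bounded \citep{tothkelley2015}, but there are linear examples on which it is no faster \citep{lz2026}. Momentum methods \citep{wang2026} use little memory and give a square-root improvement. They need an estimate of the spectral gap and take no advantage of clusters or outliers in the spectrum.

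\section{A randomized squared method}\label{sec:method}

Fix a point $\bx$ and put $\bb=G(\bx)$ and $J=I-dF(\bx)$. The Newton correction for the root of $G$ solves $J\bd=\bb$. If $F$ is affine, then $\bx+J^{-1}\bb=\bx^\ast$, and a product $J\bv=G(\bx)-G(\bx+\bv)$ costs one evaluation of $F$.

\paragraph{Illustrative Example.}
Let $\bu=G(\bx)$ and $\bv=G(F(\bx))-G(\bx)$. SQUAREM moves to $\bx-2\alpha\bu+\alpha^2\bv$. Its first two steplength rules are $\alpha=\bw^T\bu/\bw^T\bv$ with test vectors $\bw=\bv$ and $\bw=\bu$. Consider an affine map with
\[
J=\begin{pmatrix}1&-5/4\\0&1/4\end{pmatrix},\qquad \bu=\begin{pmatrix}1\\1\end{pmatrix},\qquad \bv=-J\bu=\begin{pmatrix}1/4\\-1/4\end{pmatrix}.
\]
It has the form \eqref{eq:rate} with $B=(VV^T)^{-1}$, where $V$ is an eigenvector matrix of $J$. Since $\bu^T\bv=0$, the first rule does not move and the second divides by zero. The choice $\bw=B\bu$ cannot fail in this way, but $B$ is unknown. If $\bw$ is standard Gaussian, then $\alpha$ is four times a standard Cauchy variable, and it is rarely very large or very small. The question is whether such random losses compound over many steps. We will show that they do not, provided that the same $\bw$ is kept throughout and the steps are coupled as follows.

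\paragraph{Deriving the method.}
Draw $\bw\sim N(0,I_p)$ and define the linear functional $\ell(P)=\bw^TP(J)\bb$ on polynomials. Run the CG recurrence with $\ell(PR)$ in place of the unknown inner product. That is, set $\phi_0=\psi_0=1$ and
\begin{equation}\label{eq:poly}
\phi_{j+1}=\phi_j-\alpha_jz\psi_j,\quad \psi_{j+1}=\phi_{j+1}+\beta_j\psi_j,\qquad
\alpha_j=\frac{\ell(\phi_j^2)}{\ell(z\psi_j^2)},\quad \beta_j=\frac{\ell(\phi_{j+1}^2)}{\ell(\phi_j^2)}.
\end{equation}
Let $\br_j,\by_j,\bp_j,\bq_j$ be the vectors $P(J)\bb$ for $P=\phi_j^2,\ \phi_j\psi_j,\ \psi_j^2,\ \phi_{j+1}\psi_j$, respectively. Multiplying out \eqref{eq:poly} gives the CGS recurrence. It starts from $\bd_0=0$ and $\br_0=\by_0=\bp_0=\bb$, and reads, row by row,
\begin{equation}\label{eq:cgs}
\begin{aligned}
\alpha_j&=\bw^T\br_j/\bw^TJ\bp_j, &\qquad \bq_j&=\by_j-\alpha_jJ\bp_j,\\
\bd_{j+1}&=\bd_j+\alpha_j(\by_j+\bq_j), & \br_{j+1}&=\br_j-\alpha_jJ(\by_j+\bq_j),\\
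\beta_j&=\bw^T\br_{j+1}/\bw^T\br_j, & \by_{j+1}&=\br_{j+1}+\beta_j\bq_j,\\
\bp_{j+1}&=\by_{j+1}+\beta_j(\bq_j+\beta_j\bp_j).
\end{aligned}
\end{equation}
A step costs two products with $J$ and $O(p)$ arithmetic. Ten stored vectors suffice, counting $\bx$, $\bb$, $\bw$ and workspace. We have $\br_k=\bb-J\bd_k$, and the error is
\[
\be_k:=J^{-1}\bb-\bd_k=\phi_k(J)^2\be_0 .
\]

\paragraph{Intuition and relation to existing methods.}
The polynomial $\phi_k$ is a stationary point of $P\mapsto\bw^TP(J)^2\be_0$ on $\mathcal P_k$. This quadratic is indefinite, so the usual argument for CG does not apply. Our main observation is that its stationary value is a rational function of $\bw$ of low degree, and that \textit{the gradient of this function is the error $\be_k$}. At a Gaussian point, such a function is rarely much smaller than its gradient. Hence the single number $\bw^T\be_k$ controls the whole vector $\be_k$, although $\be_k$ was constructed from $\bw$.

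Short recurrences that are exactly optimal in a given inner product exist essentially only for matrices that are normal in it \citep{fm1984}. Lanczos-type methods such as BiCG and CGS, and the related topological $\eps$-algorithm \citep{brezinski1975}, give up optimality for this reason. Their known error bounds contain quantities produced by the run, such as inf-sup constants or condition numbers of Lanczos matrices \citep{fn1991,bankchan1993}. The closest results concern random test vectors, also called shadow vectors. \citet{joubert1992} showed that they avoid exact breakdown, and \citet{sonneveld2012} explained observed convergence by a heuristic probabilistic model. To our knowledge, no a priori bound in terms of $E_k$ has been proved for these methods on nonsymmetric matrices of the generality considered here.

\subsection{A restarted variant for nonlinear maps}\label{sec:restart}

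For nonlinear $F$ we use \eqref{eq:cgs} inside an inexact Newton iteration \citep{des1982,brownsaad1990}. Given $\bx=\bx_0$ and a tolerance $\eps$, the \textit{randomized squared method} (RSQ) repeats the following cycle.
\begin{enumerate}
\item Compute $\bb=G(\bx)$ and $t=\|\bb\|$. Stop if $t\le\eps$.
\item Draw a fresh $\bw$. Run \eqref{eq:cgs} with $J=I-dF(\bx)$ until $\|\br_j\|\le\theta:=\max\{t^2,\eps/4\}$.
\item Replace $\bx$ by $\bx+\bd_j$.
\end{enumerate}
A \textit{call} is one evaluation of $F$ or one product $J\bv$. A product is a directional derivative of the map, which forward-mode differentiation supplies without forming a matrix. It may also be replaced by a difference quotient, with the value $0$ at $\bv=0$:
\begin{equation}\label{eq:diff}
\frac{\|\bv\|}{h}\Big\{G(\bx)-G\Big(\bx+\frac{h\bv}{\|\bv\|}\Big)\Big\},\qquad h=\Big(\frac{t}{1+\|\bw\|}\Big)^{1/t}.
\end{equation}
Every call is then an evaluation of $F$. This increment is far too small for floating-point use. Its purpose is to show that, in exact arithmetic, the guarantees need nothing beyond values of the map.

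\subsection{Convergence}

We begin with a lemma that holds for every nonsingular matrix. Throughout, $\zeta\in(0,1)$ is a failure probability, and $J$ and $\bb\ne0$ are fixed before $\bw$ is drawn.

\begin{lemma}\label{lem:key}
Let $J$ be real and nonsingular, and let $\nu\le p$ be the dimension of $\operatorname{span}\{J^i\bb:i\ge0\}$.
\begin{enumerate}
\item[(a)] Almost surely, \eqref{eq:cgs} reaches $\br_\nu=0$ without dividing by zero, and $\ell(\phi_kR)=0$ whenever $\deg R<k\le\nu$.
\item[(b)] Set $\be_k=\br_k=0$ for $k>\nu$. For all $k\ge0$ and $\Lambda>0$,
\[
\Pr\big(\|\be_k\|>\Lambda\,|\bw^T\be_k|\big)\le 12(2k+1)/\Lambda ,
\]
and the same inequality holds with $\br_k$ in place of $\be_k$.
\end{enumerate}
\end{lemma}

Part (a) is essentially the result of \citet{joubert1992}. Part (b) leads to the following quasi-optimality theorem.

\begin{theorem}\label{th:affine}
Let $J=VDV^{-1}$ be real and nonsingular, with $D$ diagonal and possibly complex, and let $\chi=(\|V\|\,\|V^{-1}\|)^2$. For each $k\ge1$, with probability at least $1-\zeta$,
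\[
\|\be_k\|\ \le\ \Big(\frac{32k}{\zeta}\Big)^3\chi\,\min_{P\in\mathcal P_k}\|P(J)^2\be_0\|\ \le\ \Big(\frac{32k}{\zeta}\Big)^3\chi^{3/2}\,E_k(\sigma(J))^2\,\|\be_0\| .
\]
\end{theorem}

For $J=B^{-1}A$ we may choose $V$ with $V^TBV=I$, so $\chi$ has its earlier meaning. On an affine map, $k$ SQUAREM steps leave the error $\prod_i(I+\alpha_iJ)^2\be_0$. The first inequality therefore compares the method with every choice of steplengths, from the same starting point. The second compares it with every span method.

\begin{corollary}\label{cor:opt}
Let $F$ be affine and satisfy \eqref{eq:rate}. Suppose that some span method reduces $\|\bx_0-\bx^\ast\|$ by the factor $\eps$ in $N\ge1$ evaluations, for every $\bx_0$. Then $N$ steps of \eqref{eq:cgs} use at most $2N+1$ evaluations and, with probability at least $1-\zeta$, reduce it by the factor $(32N/\zeta)^3\chi^{5/2}\eps^2$.
\end{corollary}

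Indeed, \eqref{eq:lower} gives $E_N(\sigma(J_\ast))\le\sqrt\chi\,\eps$. Thus when $\eps\le(\zeta/32N)^3\chi^{-5/2}$, giving up both the objective and the memory costs at most a factor of two, plus one evaluation.

For nonlinear maps we posit two conditions.

\begin{ass}\label{a1}
(A1) $F(\bx^\ast)=\bx^\ast$, and $J_\ast$ has the form \eqref{eq:rate} with eigenvalues in $[1/\kappa,1]$.
\end{ass}

\begin{ass}\label{a2}
(A2) For some $K\ge1$, $dF$ exists and is $K$-Lipschitz on the ball $\|\bx-\bx^\ast\|\le1/K$.
\end{ass}

Theorem~\ref{th:affine} does not suffice here. Arbitrarily close to $\bx^\ast$, the Jacobian may be defective or have ill-conditioned eigenvectors. The next result removes this difficulty. Let $\Sigma_\delta$ be the closed $\delta$-neighborhood of $\Sigma$ in $\mathbb C$.

\begin{theorem}\label{th:robust}
Let A\ref{a1} hold. Let $\Sigma\subset[1/\kappa,1]$ be a nonempty compact set containing all but at most $s$ eigenvalues of $J_\ast$, counted with multiplicity. Let $0<\delta\le1/(2\kappa)$ and $k\ge\max\{s,1\}$. If $J$ is any real matrix with $\|J-J_\ast\|_B\le\delta^2/(600k^3)$, then with probability at least $1-\zeta$,
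\[
\|\be_k\|\ \le\ \frac{10^{11}\,\chi\kappa\,k^8}{(\zeta\delta)^3}\,(2\kappa)^{2s}\,E_{k-s}(\Sigma_\delta)^2\,\|\be_0\| .
\]
\end{theorem}

Call $(\Sigma,s,\delta,\Gamma,\gamma)$ a \textit{profile} of $J_\ast$ if $\Sigma,s,\delta$ are as in Theorem~\ref{th:robust}, $\Gamma\ge1$, $\gamma>0$, and
\[
E_j(\Sigma_\delta)\le\Gamma e^{-\gamma j}\qquad\text{for all }j\ge0 .
\]
Profiles enter only the analysis, and RSQ does not know them. Put
\[
L=10K\kappa\chi,\qquad S=\max\{L,\ s,\ 1/\delta,\ 1/\gamma,\ \log\Gamma,\ 1/\zeta\},\qquad U=\log(1/\eps).
\]

\begin{theorem}\label{th:main}
There is an absolute constant $c$ with the following property. Let A\ref{a1} and A\ref{a2} hold, and fix any profile. If $\|\bx_0-\bx^\ast\|\le S^{-c}$ and $0<\eps<\|G(\bx_0)\|$, then with probability at least $1-\zeta$, RSQ stops within distance $L\eps$ of $\bx^\ast$ after at most
\[
\frac1\gamma\log\frac{\|G(\bx_0)\|}{\eps}\ +\ 3\Big\{2s+4+\frac{2\log\Gamma+2s\log(2\kappa)+63\log(SU)}{\gamma}\Big\}\log U
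\]
calls. This holds both with exact products and with the difference quotients \eqref{eq:diff}.
\end{theorem}

Neither the neighborhood nor the bound involves $p$, and the second term is $O((\log\log(1/\eps))^2)$. The first term is optimal among dimension-free bounds for span methods, in the following sense. Let
\[
\gamma(\Sigma)=\sup_{j\ge1}\,-j^{-1}\log E_j(\Sigma)
\]
be the CG rate of $\Sigma$. If $0<\gamma<\gamma(\Sigma)$, then by continuity $E_{j_0}(\Sigma_\delta)\le e^{-\gamma j_0}$ for some $j_0$ and small $\delta$. Taking powers shows that $\gamma$ belongs to a profile with $\Gamma=e^{\gamma j_0}$. Conversely, $E_N(\Sigma)\ge e^{-N\gamma(\Sigma)}$, and by Chebyshev's alternation theorem some finite subset of $\Sigma$ has the same $E_N$. Apply \eqref{eq:lower} to residuals, with $B=I$ and this subset as the spectrum. It shows that no span method can guarantee a reduction by the factor $\eps$ in fewer than $\log(1/\eps)/\gamma(\Sigma)$ evaluations, even for affine maps.

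Letting the profile change between cycles gives a superlinear rate.

\begin{corollary}\label{cor:super}
There are absolute constants $c,C$ with the following property. Let A\ref{a1} and A\ref{a2} hold, and let $T=\max\{1,\operatorname{tr}dF(\bx^\ast)\}$. If $\|\bx_0-\bx^\ast\|\le\max\{L,T,1/\zeta\}^{-c}$ and $0<\eps<\|G(\bx_0)\|$, then with probability at least $1-\zeta$, either version of RSQ stops within distance $L\eps$ of $\bx^\ast$ after at most
\[
C\Big\{\frac{\log(1/\eps)}{\log\log(1/\eps)}+T\log(2\kappa)\sqrt{\log(1/\eps)}\Big\}
\]
calls.
\end{corollary}

These guarantees are local, but a standard device makes the method safe from any start. Run the plain MM algorithm. After step $2^i$, $i\ge0$, run RSQ on a copy of the iterate for at most $2^i$ calls, and abandon the copy if an operation is undefined. Stop when any residual is at most $\eps$. This never takes more than three times the calls of the plain algorithm. If the MM iterates stay in the neighborhood of Theorem~\ref{th:main} from step $N_0$ on, and $N$ is the bound there with $\|G(\bx_0)\|$ replaced by $1$, it takes at most $6\max\{N_0,N\}$ calls with probability at least $1-\zeta$.

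\section{Results for Example Problems}\label{sec:examples}

The following are consequences of the theorems. We report no numerical experiments.

\subsection{Quadratic minimization}

Let $f$ be quadratic with Hessian $A\succ0$, majorized by a quadratic with fixed Hessian $B$. Landweber's method is the case in which $B$ is a multiple of $I$. The map is affine, and Chebyshev polynomials in Theorem~\ref{th:affine} give
\[
\|\be_k\|\le4\Big(\frac{32k}{\zeta}\Big)^3\chi^{3/2}\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2k}\|\be_0\|
\]
with probability at least $1-\zeta$. The rate per evaluation is that of preconditioned CG, and it is reached without access to $A$, $B$ or $\kappa$.

\subsection{A few slow directions}

EM is often slow because a few parameter combinations are poorly observed. Suppose that all but $s$ eigenvalues of $J_\ast$ lie in $\Sigma=[a,1]$, where $a=1/\kappa'$ and $2\le\kappa'\le\kappa$. Define $\omega(z)\ge0$ by $\cosh\omega(z)=(|z-a|+|z-1|)/(1-a)$. The Chebyshev polynomial of degree $j$ for $\Sigma$ has modulus at most $\cosh(j\omega(z))$, with equality at $z=0$. We have $\omega(0)\ge2/\sqrt{\kappa'}$. With $\delta=1/(8\kappa)$, we also have $\omega\le2\sqrt{2\delta}\le1/\sqrt{\kappa'}$ on $\Sigma_\delta$. So $\Gamma=2$ and $\gamma=1/\sqrt{\kappa'}$ form a profile, and the bound of Theorem~\ref{th:main} is at most
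\[
\sqrt{\kappa'}\,\Big\{U+O\big((s\log\kappa+\log(SU))\log U\big)\Big\}.
\]
The plain algorithm needs order $\kappa U$ steps. Here $\kappa$ enters the count only through its logarithm.

\subsection{Parameter expansion}

In the multivariate $t$ experiment of \citet{ax2022}, PX-EM beat every general accelerator. Expansion by $s$ working parameters replaces $B$ in \eqref{eq:rate} by a Schur complement $\widetilde B$ with $\operatorname{rank}(B-\widetilde B)\le s$ \citep{lrw1998}. Let $\tau\in(0,1)$ be the local rate of the expanded algorithm, so that $A\succeq(1-\tau)\widetilde B$. The Courant--Fischer theorem, applied to the kernel of $B-\widetilde B$, shows that all but $s$ eigenvalues of $J_\ast$ lie in $[1-\tau,1]$. Since $E_1([1-\tau,1])\le\tau/(2-\tau)<\tau$, there is a profile with $\gamma>\log(1/\tau)$. Thus RSQ applied to the \textit{unexpanded} map has a better local rate per call than PX-EM, apart from the lower-order term of Theorem~\ref{th:main}.

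\subsection{Nonsymmetric linear systems}

Theorem~\ref{th:affine} needs neither real nor positive eigenvalues. It also covers BiCG with shadow residual $\bw$, whose error is $\phi_k(J)\be_0$. Inequality \eqref{eq:cs} below with $P=1$ gives, with probability at least $1-\zeta$,
\[
\|\phi_k(J)\be_0\|\le(32k/\zeta)^{3/2}\chi^{5/4}E_k(\sigma(J))\,\|\be_0\| .
\]
Up to the polynomial factor, this has the form of the classical eigenvalue bound for full GMRES.

\section{Conclusion}

Near a nondegenerate fixed point of a smooth MM map, the conjugate gradient rate and superlinear convergence require neither the objective nor a large memory. A random test vector does the work of the unknown surrogate metric. Its price is a polynomial factor in the error, paid once per cycle, and at most a doubling of the degree of the polynomial being matched.

Several questions remain. Our analysis assumes exact arithmetic, and CGS is known to be sensitive to rounding when its intermediate residuals are large. A finite-precision theory would also permit realistic increments in \eqref{eq:diff}. We have not optimized the polynomial factors, and we do not know whether randomization, or the factor of two in Corollary~\ref{cor:opt}, is necessary with bounded memory. Finally, A\ref{a1} excludes singular fixed points, which arise at nonisolated optima and can arise on the boundary of the parameter space.

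\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:key}}

We first bound the logarithmic gradient of a polynomial. The rotation argument is that of \citet{kane2014}. We combine it with a standard proof of Kolmogorov's weak-type inequality.

\begin{lemma}\label{lem:anti}
Let $Q$ be a nonzero real homogeneous polynomial of degree $n$, and let $\bw\sim N(0,I_p)$. Then $\Pr(\|\nabla Q(\bw)\|\ge\Lambda|Q(\bw)|)\le6n/\Lambda$ for all $\Lambda>0$.
\end{lemma}

\begin{proof}
We may assume $n\ge1$. Let $\bw'$ be an independent copy of $\bw$, and put $R(\vartheta)=Q(\bw\cos\vartheta+\bw'\sin\vartheta)$. Almost surely $R\not\equiv0$. The function $e^{in\vartheta}R(\vartheta)$ is a polynomial of degree at most $n$ in $z=e^{2i\vartheta}$. Hence $|R(\vartheta)|$ is a constant multiple of $\prod_{j=1}^n|1-a_jz|$ for some $|a_j|\le1$. Differentiating the logarithm gives
\[
\frac{R'(\vartheta)}{R(\vartheta)}=\operatorname{Im}H(z),\qquad H(z)=\sum_{j=1}^n\frac{1+a_jz}{1-a_jz}.
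\]
In the unit disc $\operatorname{Re}H>0$, and $H(0)=n$. For $\lambda>0$, the rational function $2H/(H+\lambda)$ is bounded in the disc. Its real part is $1+(|H|^2-\lambda^2)/|H+\lambda|^2$, which is nonnegative, and is at least $1$ where $|H|\ge\lambda$. By the mean value property, the fraction of angles with $|R'|\ge\lambda|R|$ is at most $2n/(n+\lambda)$.

For each $\vartheta$, the pair $(R(\vartheta),R'(\vartheta))$ has the law of $(Q(\bw),\nabla Q(\bw)^T\bw')$. Therefore
\[
\Pr\big(|\nabla Q(\bw)^T\bw'|\ge\lambda|Q(\bw)|\big)\le2n/\lambda .
\]
Given $\bw$, we have $|\nabla Q(\bw)^T\bw'|\ge\frac23\|\nabla Q(\bw)\|$ with probability at least $1/2$. Take $\lambda=2\Lambda/3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
(a) Let $\mu$ be the minimal polynomial of $\bb$ under $J$, which has degree $\nu$. As $\bw$ ranges over $\mathbb C^p$, $\ell$ ranges over all functionals that vanish on multiples of $\mu$. For $1\le n\le\nu$, choose a complex divisor $\mu_n$ of $\mu$ of degree $n$, and let $\ell(P)$ be the coefficient of $z^{n-1}$ in $P\bmod\mu_n$. The Hankel matrix $(\ell(z^{i+j}))_{0\le i,j<n}$ then has zeros above the antidiagonal and ones on it. So its determinant is a nonzero polynomial in $\bw$. The same holds for $(\ell(z^{i+j+1}))_{0\le i,j<n}$, because $J\bb$ also has minimal polynomial $\mu$. Almost surely, all of these matrices are nonsingular.

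Suppose inductively that $j<\nu$, that $\phi_j$ and $\psi_j$ have exact degree $j$ and the same leading coefficient, and that $\ell(\phi_jR)=\ell(z\psi_jR)=0$ for $\deg R<j$. Nonsingularity for $n=j+1$ gives $\ell(\phi_j^2)\ne0$ and $\ell(z\psi_j^2)\ne0$. So the step is defined and $\alpha_j\ne0$. The new polynomials have exact degree $j+1$ and the same leading coefficient. Their orthogonality relations follow from the old ones and the identities
\[
\ell(\phi_{j+1}\psi_j)=\ell(\phi_j^2)-\alpha_j\ell(z\psi_j^2)=0,\qquad
\ell(z\psi_{j+1}\psi_j)=-\ell(\phi_{j+1}^2)/\alpha_j+\beta_j\ell(z\psi_j^2)=0 .
\]
Finally, $\phi_\nu\bmod\mu$ lies in the kernel of the Hankel matrix of size $\nu$. It therefore vanishes, and $\br_\nu=0$.

(b) We may assume $k<\nu$. By (a), $\phi_k$ is a stationary point of the quadratic function $P\mapsto\bw^TP(J)^2\be_0$ on $\mathcal P_k$. The Hessian of this function is twice the nonsingular matrix $(\bw^TJ^{i+j}\be_0)_{1\le i,j\le k}$. So the stationary point is unique and is a smooth function of $\bw$ wherever this matrix is nonsingular. The stationary value is the Schur complement
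\[
m(\bw)=\bw^T\be_k=\frac{\Delta_0(\bw)}{\Delta_1(\bw)},\qquad \Delta_a(\bw)=\det(\bw^TJ^{i+j}\be_0)_{a\le i,j\le k}.
\]
By stationarity, the dependence of $\phi_k$ on $\bw$ contributes nothing to the derivative of $m$. Thus
\[
\nabla m(\bw)=\phi_k(J)^2\be_0=\be_k .
\]
If $\Delta_0\equiv0$, then $\be_k=0$ and there is nothing to prove. Otherwise, almost surely,
\[
\frac{\|\be_k\|}{|\bw^T\be_k|}\le\frac{\|\nabla\Delta_0\|}{|\Delta_0|}+\frac{\|\nabla\Delta_1\|}{|\Delta_1|}.
\]
The two determinants are homogeneous of degrees $k+1$ and $k$. Apply Lemma~\ref{lem:anti} to each with threshold $\Lambda/2$.

For $\br_k$, note that the monic multiple of $\phi_k$ is the unique stationary point of $P\mapsto\bw^TP(J)^2\bb$ among monic polynomials of degree $k$. The stationary value is again a ratio of determinants of degrees $k+1$ and $k$, and its gradient is a nonzero multiple of $\br_k$. The ratio $\|\br_k\|/|\bw^T\br_k|$ is unchanged by scaling, so the same argument applies.
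\end{proof}

\subsection{Proof of Theorem~\ref{th:affine}}

\begin{proof}
We may assume $k<\nu$. The first part of the proof holds for every nonsingular $J$. Let $\mathcal K=\operatorname{span}\{J^i\be_0:0\le i\le2k\}$. Let $\widetilde\bw$ be the Euclidean projection of $\bw$ onto $\mathcal K$, and put $\widehat\bw=\widetilde\bw/\|\widetilde\bw\|$. The mean of $\|\widetilde\bw\|^2$ is at most $3k$. Together with Lemma~\ref{lem:key}(b), this shows that with probability at least $1-\zeta$,
\[
\|\be_k\|\le(72k/\zeta)\,|\bw^T\be_k|\qquad\text{and}\qquad\|\widetilde\bw\|^2\le6k/\zeta .
\]
Let $P$ be any complex polynomial of degree at most $k$ with $P(0)=1$. Then $P-\phi_k=zR$ with $\deg R<k$, so Lemma~\ref{lem:key}(a) gives $\bw^T\be_k=\bw^TP(J)\phi_k(J)\be_0$. Since $72^2\cdot6<32^3$, we obtain, simultaneously for all such $P$,
\begin{equation}\label{eq:master}
\|\be_k\|^2\le(32k/\zeta)^3\,\big|\widehat\bw^TP(J)\phi_k(J)\be_0\big|^2 .
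\end{equation}

Now let $J=VDV^{-1}$. The Cauchy--Schwarz inequality, applied to the coordinates of $V^{-1}\be_0$, gives
\begin{equation}\label{eq:cs}
\|P(J)\phi_k(J)\be_0\|^2\le\|V\|^2\,\|P(D)^2V^{-1}\be_0\|\,\|\phi_k(D)^2V^{-1}\be_0\|\le\chi\,\|P(J)^2\be_0\|\,\|\be_k\| .
\end{equation}
Substitute this into \eqref{eq:master} and cancel $\|\be_k\|$. The second inequality of the theorem follows from $\|P(J)^2\|\le\sqrt\chi\,\max_{\sigma(J)}|P|^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:robust}}

Inequality \eqref{eq:cs} can fail for a defective matrix. We replace it by a contour argument that treats separately the parts of the spectrum where $|\phi_k|$ is small and where it is large. The contours come from a minimum modulus estimate, proved by the classical device of rotating zeros onto a ray.

\begin{lemma}\label{lem:circle}
Let $\phi$ be a polynomial of degree at most $k$, where $k\ge1$, and let $z_0\in\mathbb C$ and $R>0$. There is an interval in $[0,R]$ of length $R/(4k^2)$ such that $|\phi(z)|\ge|\phi(z_0)|/2$ whenever $|z-z_0|$ lies in it.
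\end{lemma}

\begin{proof}
Write $\phi(z)=a\prod_i(z-z_i)$ and put $\phi^\ast(\rho)=|a|\prod_i(\rho-|z_i-z_0|)$. Then $|\phi(z)|\ge|\phi^\ast(|z-z_0|)|$ and $|\phi^\ast(0)|=|\phi(z_0)|$. Markov's polynomial inequality on $[0,R]$ states that $\max|(\phi^\ast)'|\le(2k^2/R)\max|\phi^\ast|$. So $|\phi^\ast|$ is at least half of its maximum within distance $R/(4k^2)$ of a maximizer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:robust}]
Put $\eta=\delta^2/(600k^3)$ and $\phi=\phi_k$. Since $\eta<1/\kappa$, the matrix $J$ is nonsingular. We may assume $k<\nu$ and $\be_k\ne0$, and we work on the event \eqref{eq:master}.

\textit{Step 1: reducing the dimension.} Fix a $B$-orthogonal eigenbasis of $J_\ast$. Call an eigenvector \textit{exceptional} if its eigenvalue is outside $\Sigma$, and let $\mathcal E_0$ be the span of these. Partition $(0,1]$ into $\lceil3/\delta\rceil$ intervals of length at most $\delta/3$. Let $\Pi_i$ be the $B$-orthogonal projection onto the span of the nonexceptional eigenvectors with eigenvalue in the $i$th interval. The space
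\[
\mathcal V=\mathcal E_0\oplus\bigoplus_i\Pi_i\mathcal K
\]
contains $\mathcal K$ and has dimension $n\le s+(2k+1)\lceil3/\delta\rceil\le11k/\delta$.

Let $\tJ$ and $\tJ_\ast$ be the $B$-orthogonal compressions of $J$ and $J_\ast$ to $\mathcal V$. Then $\tJ^i\be_0=J^i\be_0$ for $i\le2k$, $\|\tJ-\tJ_\ast\|_B\le\eta$, and $\|\tJ\|_B\le2$. The operator $\tJ_\ast$ is self-adjoint, has spectrum in $[1/\kappa,1]$, and preserves each summand of $\mathcal V$. Its eigenvalues on the summands $\Pi_i\mathcal K$ are within $\delta/3$ of $\Sigma$. Call these eigenvalues \textit{ordinary}.

\textit{Step 2: spectral clusters.} Let $Z$ be the union of the open discs of radius $2\eta$ around the eigenvalues of $\tJ_\ast$. A Neumann series gives
\begin{equation}\label{eq:resolvent}
\|(z-\tJ)^{-1}\|_B\le1/\eta\qquad\text{for }z\notin Z .
\end{equation}
The diameters of the discs sum to at most
\begin{equation}\label{eq:small}
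4\eta n\le\frac{44\,\delta}{600k^2}<\frac{\delta}{12k^2}.
\end{equation}
Call a component of $Z$ ordinary if it contains an ordinary eigenvalue. Each ordinary component lies within $2\delta/3$ of $\Sigma$.

The bound \eqref{eq:resolvent} holds all along the segment from $\tJ_\ast$ to $\tJ$, so eigenvalues cannot move between components. Hence the other components contain at most $s$ eigenvalues $\mu_i$ of $\tJ$, counted with algebraic multiplicity. Let $P_0$ attain $E_{k-s}(\Sigma_\delta)$, and define
\[
P(z)=P_0(z)\prod_i(1-z/\mu_i).
\]
Then $\deg P\le k$ and $P(0)=1$, and $P(\tJ)$ vanishes on the spectral subspace of the components that are not ordinary. We have $|\mu_i|\ge1/(2\kappa)$. For $z\in\Sigma_\delta$ we also have $|z|\ge1/(2\kappa)$ and $|z-\mu_i|\le1$. Therefore
\[
\max_{\Sigma_\delta}|P|\le H:=(2\kappa)^sE_{k-s}(\Sigma_\delta).
\]

\textit{Step 3: splitting by the size of $\phi$.} Fix a level $a>0$. Consider an ordinary component that contains a point $z_0$ with $|\phi(z_0)|>a$. By \eqref{eq:small}, the radii of the circles around $z_0$ that meet $Z$ form a set of measure less than $\delta/(12k^2)$. Lemma~\ref{lem:circle} with $R=\delta/3$ therefore gives a circle around $z_0$, of positive radius at most $\delta/3$, that avoids $Z$ and on which $|\phi|\ge a/2$.

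Choose one circle for each such component, and let $W$ be the union of the open discs that they bound. Every component of $Z$ is connected and meets none of the circles, so it lies inside $W$ or is disjoint from $W$. Let $W'$ be the union of the ordinary components disjoint from $W$. Both sets are finite unions of discs, their closures lie in $\Sigma_\delta$, and their boundaries avoid $Z$. Moreover,
\[
|\phi|\ge a/2\ \text{ on }\partial W,\quad \operatorname{length}(\partial W)\le2\pi n\delta/3,\qquad
|\phi|\le a\ \text{ on }\partial W',\quad \operatorname{length}(\partial W')\le4\pi n\eta .
\]

\textit{Step 4: the contour estimate.} Apply Lemma~\ref{lem:key}(a) to the polynomial $y\mapsto(\phi(z)-\phi(y))/(z-y)$, which has degree less than $k$. The resulting relation involves only vectors in $\mathcal K$, so it holds with $\widehat\bw$ and $\tJ$ in place of $\bw$ and $J$. It gives the familiar Pad\'e remainder identity
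\[
\phi(z)\,\widehat\bw^T(z-\tJ)^{-1}\phi(\tJ)\bb=\widehat\bw^T(z-\tJ)^{-1}\phi(\tJ)^2\bb=\widehat\bw^T(z-\tJ)^{-1}\tJ\be_k .
\]
Split $M:=\widehat\bw^TP(J)\phi(J)\be_0=\widehat\bw^TP(\tJ)\phi(\tJ)\be_0$ using the spectral projections of $\tJ$ for $W$ and $W'$. The remaining spectral subspace is annihilated by $P(\tJ)$. On $W$, write $\be_0=\tJ^{-1}\bb$, apply Cauchy's formula to $P(z)/z$, and use the identity above. This yields
\[
M=\frac1{2\pi i}\oint_{\partial W}\frac{P(z)}{z\,\phi(z)}\,\widehat\bw^T(z-\tJ)^{-1}\tJ\be_k\,dz
+\frac1{2\pi i}\oint_{\partial W'}P(z)\phi(z)\,\widehat\bw^T(z-\tJ)^{-1}\be_0\,dz .
\]
By \eqref{eq:resolvent} and Step 3,
\[
|M|\le H\Big\{\frac{n\delta}{3}\cdot\frac{4\kappa}{a}\cdot\frac{2\|\be_k\|_B}{\eta}+2na\|\be_0\|_B\Big\}
=nH\Big\{\frac{1600\,\kappa k^3}{\delta a}\|\be_k\|_B+2a\|\be_0\|_B\Big\}.
\]
The left side does not depend on $a$. Minimizing over $a$ and using $n\le11k/\delta$ gives
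\[
|M|^2\le1.6\cdot10^6\,\chi\kappa\,k^5\delta^{-3}H^2\,\|\be_k\|\,\|\be_0\| .
\]
Substitute this into \eqref{eq:master} and cancel $\|\be_k\|$. The constant is $32^3\cdot1.6\cdot10^6<10^{11}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

By A\ref{a1}, $\|J_\ast\|\le\sqrt\chi$ and $\|J_\ast^{-1}\|\le\kappa\sqrt\chi$. Suppose that $\|\bx-\bx^\ast\|\le1/L$, and put $J=I-dF(\bx)$ and $t=\|G(\bx)\|$. By A\ref{a2}, both $J$ and the average of $I-dF$ over the segment from $\bx^\ast$ to $\bx$ are within $1/(10\kappa\chi)$ of $J_\ast$. Hence
\begin{equation}\label{eq:local}
\|J\|\le2\sqrt\chi,\quad\|J^{-1}\|\le2\kappa\sqrt\chi,\quad
\frac{t}{2\sqrt\chi}\le\|\bx-\bx^\ast\|\le2\kappa\sqrt\chi\,t,\quad\|J-J_\ast\|_B\le Lt .
\end{equation}
We first analyze a single cycle.

\begin{lemma}\label{lem:cycle}
There is an absolute constant $c_0\ge7$ with the following property. Fix a profile, and suppose that $\|\bx-\bx^\ast\|\le1/L$ and $\eps<t\le S^{-c_0}$. Put $u=\log(1/t)$ and
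\[
k=s+\Big\lceil\frac{\log(t/\theta)+2\log\Gamma+2s\log(2\kappa)+60\log(Su)}{2\gamma}\Big\rceil .
\]
With probability at least $1-\zeta/u$, either version of the cycle ends within $k$ steps and returns a correction $\bd$ with $\|\bb-J\bd\|\le2\theta$.
\end{lemma}

\begin{proof}
Since $S\ge10$ and $0<\log(t/\theta)\le u$, we have $s<k\le60S^3u$. For large $c_0$ it follows that $t\le1/(600S^3k^3)$. In particular $k\le t^{-1/3}$, and by \eqref{eq:local} the hypothesis of Theorem~\ref{th:robust} holds. Apply that theorem with failure probability $\zeta/(2u)$. The choice of $k$ gives
\[
(2\kappa)^{2s}E_{k-s}(\Sigma_\delta)^2\le(\theta/t)(Su)^{-60}.
\]
Using $\br_k=J\be_k$, $\be_0=J^{-1}\bb$ and \eqref{eq:local}, we obtain
\[
\|\br_k\|\le4\cdot10^{11}\chi^2\kappa^2k^8(2uS^2)^3(Su)^{-60}\,\theta\le10^{25}S^{32}u^{11}(Su)^{-60}\,\theta\le\theta/2 .
\]
This proves the lemma for exact products.

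For the difference quotients, we compare the run with the exact run that has the same $\bw$. Put $Y=(1+\|\bw\|)/t$, so that $h=Y^{-1/t}$. Below, the constants in $O(\cdot)$ are absolute and independent of $c_0$. We use that $S$, $k$, $1/t$ and $\|\bw\|$ are all at most $Y$.

For each $1\le j\le k$, apply Theorem~\ref{th:robust} with the set $[1/\kappa,1]$, no exceptional eigenvalues, the trivial bound $E_j\le1$, and failure probability $t$. For each $0\le j<k$, apply Lemma~\ref{lem:key}(b) to $\br_j$ with failure probability $t$. The added failure probability is $2kt\le2t^{2/3}\le\zeta/(2u)$, for large $c_0$. Outside these events, the exact run satisfies
\[
\|\be_j\|+\|\br_j\|\le Y^{O(1)}\quad(j\le k),\qquad\|\br_j\|\le Y^{O(1)}|\bw^T\br_j|\quad(j<k).
\]
Let $j_\ast\le k$ be the first index with $\|\br_j\|\le\theta/2$, and let $j<j_\ast$. Then $\|\br_j\|>t^2/2$, so $|\bw^T\br_j|\ge Y^{-O(1)}$. Orthogonality gives $\bw^T\by_j=\bw^T\br_j$ and $\bw^T\bq_j=0$, so
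\[
\alpha_j\,\bw^T\br_j=\bw^T(\be_j-\be_{j+1}).
\]
Hence $|\alpha_j|$ and $|\beta_j|$ are at most $Y^{O(1)}$, and $|\bw^TJ\bp_j|=|\bw^T\br_j/\alpha_j|\ge Y^{-O(1)}$. Thus, up to step $j_\ast$, all divisors in \eqref{eq:cgs} have modulus at least $Y^{-O(1)}$. By induction, all vectors and scalars have size at most $Y^{O(k)}$.

These steps consist of $O(k)$ operations, each a vector sum, a scalar multiple, an inner product with $\bw$, a scalar division, or a product with $J$. By A\ref{a2}, \eqref{eq:diff} differs from $J\bv$ by at most $Kh\|\bv\|$. Let $\xi$ be the largest discrepancy so far between the two runs. As long as $\xi$ is less than $1$ and less than half of every exact divisor, one operation increases it to at most $Y^{O(k)}(\xi+h)$. By induction, it stays below
\[
Y^{O(k^2)}h\le Y^{O(t^{-2/3})-1/t}.
\]
For large $c_0$, this is small enough to sustain the induction and to give $(1+\|J\|)\xi\le t^2/2\le\theta/2$. The perturbed run therefore stops at some step $j\le j_\ast$. Its output $\bd$ satisfies $\|\bb-J\bd\|\le\|\br_j\|+\|J\|\xi\le\theta+(1+\|J\|)\xi\le2\theta$.
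\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $c=c_0+1$. By \eqref{eq:local}, the point $\bx_0$ satisfies the hypotheses of Lemma~\ref{lem:cycle}. Call a cycle successful if the conclusion of that lemma holds.

In a successful cycle $2\theta\le t/2$, so $\|\bd\|\le3\kappa\sqrt\chi\,t\le Lt$ and $\|\bx+\bd-\bx^\ast\|\le2Lt\le1/L$. By A\ref{a2}, the next residual norm satisfies $t^+\le2\theta+K\|\bd\|^2/2$. Hence
\[
t^+\le L^3\theta\qquad\text{and}\qquad t^+\le\eps/2+L^3t^2 .
\]
If $t^+>\eps$, then $t^+\le2L^3t^2\le t^{3/2}$, because $t\le L^{-7}$. So the hypotheses of the lemma hold again in the next cycle.

Index the cycles by $i=0,1,\ldots$. As long as they succeed and the algorithm has not stopped, $3(3/2)^i\le u_i<U$. Each cycle uses a fresh $\bw$, so the probability of any failure is at most $\sum_{i\ge0}\zeta/(3(3/2)^i)=\zeta$. If there is no failure, the number of cycles is at most $3\log U$. By \eqref{eq:local}, the final point is within $L\eps$ of $\bx^\ast$.

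Cycle $i$ uses at most $2k_i+1$ calls, which is at most
\[
2s+3+\gamma^{-1}\big\{\log(t_i/\theta_i)+2\log\Gamma+2s\log(2\kappa)+60\log(SU)\big\},
\]
and one more call verifies the stopping rule. In every cycle but the last, $\log(t_i/\theta_i)\le\log(t_i/t_{i+1})+3\log L$. In the last, $\log(t_i/\theta_i)\le\log(t_i/\eps)+\log4$. These terms telescope, and summing gives the stated bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:super}]
Put $S_0=\max\{L,T,1/\zeta\}$. In a cycle with $u=\log(1/t)\ge16$, let $a=u^{-1/2}$. The eigenvalues of $dF(\bx^\ast)$ are nonnegative, so at most $T/a$ of them exceed $a$. Take
\[
\Sigma=[1-a,1]\cap[1/\kappa,1],\qquad s=\lfloor T\sqrt u\rfloor,\qquad\delta=\frac{a}{2\kappa},\qquad\Gamma=1,\qquad\gamma=\frac{\log u}{4}.
\]
On $\Sigma_\delta$ we have $|1-z|\le2a\le u^{-1/4}$, so the polynomials $(1-z)^j$ show that this is a profile. Its parameter $S$ is at most $S_0\sqrt u$. If $c$ is large and $t\le S_0^{1-c}$, then $u\ge\max\{16,\log S_0\}$ and $t\le(S_0\sqrt u)^{-c_0}$. Lemma~\ref{lem:cycle} therefore applies, and a successful cycle uses
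\[
O\big(u/\log u+T\log(2\kappa)\sqrt u\big)
\]
calls. Exactly as in the preceding proof, all cycles succeed with probability at least $1-\zeta$, the final point is within $L\eps$ of $\bx^\ast$, and the values $u_i<U$ grow at least by the factor $3/2$. Thus $\sum_i\sqrt{u_i}\le6\sqrt U$. Since $\sqrt u/\log u$ is increasing for $u\ge16$, we also have $\sum_iu_i/\log u_i\le6U/\log U$. Summing over the cycles completes the proof.
\end{proof}

\end{document}
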